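# Sharp limits for rank aggregation with centered outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can $n$ items be ranked from pairwise score differences when only a fraction $\eta$ of the comparisons is clean? Under the Erdős–Rényi outliers model, Zhong and Ling proved $O(\mathrm{SNR}^{-1})$ bounds on the entrywise error and maximum displacement of spectral ranking. Their analysis of the unnormalized method only needs the outliers to be independent, bounded and centered. We determine the minimax error under these hypotheses, including its leading constant. For their equally spaced scores there are two phase transitions. If $\eta<1/3$, no estimator improves on the rate $\mathrm{SNR}^{-1}$. If $1/3<\eta<2/5$, the factor $\log n$ in the SNR is replaced, to leading order, by $\log(1/p)$, where $p$ is the sampling probability. If $\eta>2/5$, the ranking can be recovered exactly from $O(n\log n)$ comparisons. As $\eta\to0$, maximum displacement $\rho\in(0,1)$ takes $(1+o(1))\,n\log n/(\eta\rho)^2$ comparisons. The lower bounds apply to all estimators, and the upper bounds are attained in polynomial time.

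## 1 Introduction

Suppose that $n$ players have unknown scores $r_1,\dots,r_n$, and that we see unreliable measurements of some differences $r_i-r_j$. How far from its true position must the worst-ranked player be? In the Erdős–Rényi outliers (ERO) model [C16, DCT21], each pair is compared with probability $p$. A comparison equals $r_i-r_j$ with probability $\eta$ and is otherwise uniform on $[-M,M]$. Zhong and Ling [ZL23] introduced

$$\mathrm{SNR}=\sqrt{\frac{\eta^2pn}{\log n}}\cdot\frac{\|r-\alpha\mathbf 1\|}{\sqrt n\,M},\qquad \alpha=\frac1n\sum_i r_i ,$$

and proved that spectral ranking has relative $\ell_\infty$-error $O(\mathrm{SNR}^{-1})$. For $r_k=k$ and $M=n$, they obtained the same bound on the maximum displacement, so that order $\eta^{-2}n\log n$ comparisons suffice.

We ask how far these guarantees can be improved by any method. The proof of [ZL23, Theorem 3.2] uses three properties of the outliers: they are independent, they have mean zero, and they are bounded by $M$. We take exactly these properties as the model. For scores close to $r_k=k$, $M=n$, and for $p=n^{-\gamma+o(1)}$ with $\mathrm{SNR}\to\infty$, the answer is as follows.

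| Clean fraction | Minimax maximum displacement |
|---|---|
| $\eta<1/3$ | $(K_\eta+o(1))/(\sqrt6\,\mathrm{SNR})$ |
| $1/3<\eta<2/5$ | $(\sqrt\gamma\,K_\eta+o(1))/(\sqrt6\,\mathrm{SNR})$ |
| $\eta>2/5$ | $0$ |

The constant $K_\eta$ is explicit and tends to $1$ as $\eta\to0$. Our theorems also cover unevenly distributed scores.

### 1.1 Related works

For ordinal comparisons, the displacement of an optimal ranking has been studied under the noisy sorting model [BM08, MWR18, GLLP25]. Gao [G17] found minimax rates for estimating ranks from real-valued interactions with additive noise. Recent entrywise guarantees under the Bradley–Terry–Luce model allow an adversary to alter the comparison graph [LMS26, YM26]. Here the graph is random, and the adversary chooses the laws of the outliers.

For synchronization with outliers, exact recovery has been proved for least unsquared deviations [WS13] and truncated least squares [HLBH17]. Chen, Suh and Goldsmith [CSG16] gave information limits when the outliers are uniform on a finite group. When outliers are exactly uniform on a continuum, consistent cycles reveal the clean comparisons, as discussed in [WS13]. A lower bound of order $\mathrm{SNR}^{-1}$ for all estimators therefore cannot hold in general for the uniform law alone. We show that, as $\eta\to0$, it does hold in a vanishing total variation neighborhood of that law.

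The closest works are [DCT21] and [ZL23], which prove upper bounds for spectral methods. We know of no earlier matching lower bound for their entrywise guarantees, and no earlier occurrence of the two transitions.

Several ingredients have precedents. Outliers that imitate an alternative signal are standard in robust statistics and list-decodable learning [H68, CSV17]. Linear tilts and inverse-variance weights are the classical tools for efficiency under mean restrictions [Ch87]. Changing one label in a sparse set of vertices is a familiar lower-bound argument for block models [ABH16]. Our use of a few reliable estimates to resolve all the others is similar in spirit to semi-verified learning [MV18].

### 1.2 Outline of the paper

Section 2 describes the model and the algorithms. Section 3 states the theorems and explains the thresholds, and Section 4 evaluates the constants. The proofs are in Sections A–D, and Section E records the concentration inequality they use.

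### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $\delta_u$ for the point mass at $u$. The true rank of item $i$ is $\pi(i)=\#\{j:r_j\le r_i\}$. As in [ZL23], $\rho_i(\pi,\hat\pi)$ is the fraction of the other $n-1$ items whose order relative to $i$ differs between $\pi$ and $\hat\pi$, and $\rho_\infty=\max_i\rho_i$. Thus

$$|\pi(i)-\hat\pi(i)|\le (n-1)\rho_\infty. \tag{1.1}$$

"With high probability" means with probability $1-o(1)$. All asymptotic estimates are uniform over the scores and outlier laws under consideration.

## 2 Preliminaries

### 2.1 ERO model with centered outliers

For $i<j$, let

$$H_{ij}=X_{ij}\big(Y_{ij}(r_i-r_j)+(1-Y_{ij})Z_{ij}\big),\qquad H_{ji}=-H_{ij},\qquad H_{ii}=0,$$

where $X_{ij}=X_{ji}\sim\mathrm{Ber}(p)$, $Y_{ij}\sim\mathrm{Ber}(\eta)$ and $Z_{ij}\sim\nu_{ij}$ are independent. Each $\nu_{ij}$ is an unknown law on $[-M,M]$ with mean zero, fixed before sampling. We observe $H$ and the comparison graph $X$. The ERO model is the case where every $\nu_{ij}$ is uniform. The natural error scale is

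$$\tau=\sqrt{\frac{2\log n}{\eta^2pn}}.$$

Fix $\beta\in(0,1]$ and a continuous positive density $f$ on $[0,\beta]$, with distribution function $F$ and mean $\mu$. Let $\mathcal R$ be the set of vectors $r\in[0,\beta M]^n$ with distinct entries such that

$$\sup_s\Big|\frac1n\#\{i:r_i\le sM\}-F(s)\Big|\le\frac{\tau}{(\log n)^{1/4}}. \tag{2.1}$$

The right side is much larger than $n^{-1/2}$, so $\mathcal R$ contains a rescaled i.i.d. sample from $f$ with high probability. For $\beta=1$, $f=1$ and $M=n$, it contains every permutation of $(1,\dots,n)$. For bounded $\tau$ we have $\mathrm{SNR}=(1+o(1))\sqrt2\,\mathrm{sd}(f)/\tau$ on $\mathcal R$.

Estimators may use $p,\eta,M,f$ and may be randomized. For a given loss, a level $e$ is:

- *attainable* if some polynomial-time estimator has loss at most $e$ with high probability, for all $r\in\mathcal R$ and all $(\nu_{ij})$;
- *unattainable* if every estimator, whatever its running time, has loss at most $e$ with probability $o(1)$ for some $r\in\mathcal R$ and some $(\nu_{ij})$.

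The *minimax loss is $e+o(\tau)$* if, for every fixed $\varepsilon>0$, the level $e+\varepsilon\tau$ is attainable and $e-\varepsilon\tau$ is unattainable.

### 2.2 Ranking algorithms

In the algorithms and proofs we rescale so that $M=1$. Given a reference set $N\subseteq[n]$, the *row-sum estimate* of $r_j$ is

$$x_j=\text{the point of }[0,\beta]\text{ closest to }\ \mu+\frac1{\eta p|N|}\sum_{k\in N}H_{jk}. \tag{2.2}$$

For $\eta<1/2$, put

$$V(c)=1-2\eta+\eta(2-\eta)c^2 .$$

**Median-or-mean estimation.** Each neighbor $j$ of $i$ casts a vote $H_{ij}+x_j$ for $r_i$. If few votes land near $r_i$, most of those votes are clean and their median is very accurate. If many land there, the comparisons have reduced variance, and we use a weighted mean.

> **Algorithm 1.** The parameter $\delta>0$ is small, and $\beta/\delta$ is an integer.
>
> 1. Assign the items independently and uniformly to $\lceil1/\delta\rceil$ groups. Perform the remaining steps for each group $G$.
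> 2. Compute (2.2) with $N=G^c$. Cut $[0,\beta]$ into intervals of length $\delta$, and divide $G^c$ into *bins* according to the interval containing $x_j$.
> 3. For $i\in G$, let $a$ be the multiple of $\delta$ closest to $x_i$. From each bin $B$, collect the votes $H_{ij}+x_j$, with $j\in B$ and $X_{ij}=1$, that lie in $[a-2\delta,a+2\delta]$.
> 4. If some bin $B$ supplies fewer than $2(\eta-\delta)p|B|$ such votes, let $y_i$ be their median, using the first such bin.
> 5. Otherwise set $\omega_j=1/V(a-x_j)$ and
> $$y_i=\frac{\sum_{j\in G^c}X_{ij}\,\omega_j\,(H_{ij}/\eta+x_j)}{\sum_{j\in G^c}X_{ij}\,\omega_j}.$$

**Peeling.** When $\eta>1/3$, the comparisons inside a group can be used to correct nearly all of its large errors. Let $\xi=(3\eta-1)/8$ and $m=\lceil p^{-1}\log^2n\rceil$.

> **Algorithm 2.** The inputs are a group $G$, estimates $(y_i)_{i\in G}$ and a resolution $w$. Start with $A=G$ and intervals $J_i=[0,\beta]$. Repeat $\lceil\log^3n\rceil$ times, or until $A$ is empty:
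>
> 1. Put each item of $A$ into $S$ independently with probability $\min\{1,m/|A|\}$. These items are *anchors*. Remove them from $A$ and output $\hat r_j=y_j$ for them.
> 2. Let $S^+$ consist of the $j\in S$ for which $y_j$ is at most the midpoint of $J_j$, and let $S^-=S\setminus S^+$.
> 3. If $|S^+|\ge m/3$, then for each $i\in A$ let $U_i$ be the $\lceil(\eta-\xi)p|S^+|\rceil$-th largest of the numbers $H_{ij}+y_j$ with $j\in S^+$ and $X_{ij}=1$. Intersect $J_i$ with $(-\infty,U_i+w]$.
> 4. If $|S^-|\ge m/3$, define $L_i$ from $S^-$ in the same way, with "smallest" in place of "largest". Intersect $J_i$ with $[L_i-w,\infty)$.
> 5. Remove from $A$ each $i$ with $|J_i|\le8w$, and output any $\hat r_i\in J_i$.

Undefined quantities are set to zero. For $\eta<1/3$ we take $\hat r=y$, and for $\eta>1/3$ we apply Algorithm 2 to each group. The ranking $\hat\pi$ is obtained by sorting $\hat r$.

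## 3 Main results

Define

$$\eta^*=\frac{2}{4+\beta},\qquad \mathcal A=\big\{a\in[0,\beta]:\ \eta\max\{a,\beta-a\}\le1-2\eta\big\},\qquad I(a)=\int_0^\beta\frac{f(s)\,ds}{V(a-s)} .$$

The set $\mathcal A$ consists of the scores that the outliers can make ambiguous. It is all of $[0,\beta]$ when $\eta<1/3$, and it is an interval with nonempty interior when $\eta<\eta^*$.

**Assumption 3.1.** The fraction $\eta$ is constant or tends to zero. Moreover, $\tau\to0$ and $\log(1/p)/\log n\to\gamma\in[0,1]$.

The condition $\tau\to0$ says that $\mathrm{SNR}\to\infty$. It implies $pn/\log n\to\infty$.

### 3.1 Minimax $\ell_\infty$-error and maximum displacement

**Theorem 3.2 (exact minimax error).** *Suppose Assumption 3.1 holds, $\eta<\eta^*$ and $\eta\ne1/3$. Put*

$$\theta=\begin{cases}1,&\eta<1/3,\\ \gamma,&\eta>1/3,\end{cases}\qquad \kappa_1=\max_{a\in\mathcal A}\sqrt{\frac{\theta}{I(a)}},\qquad \kappa_2=\max_{a\in\mathcal A}f(a)\sqrt{\frac{\theta}{I(a)}} .$$

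*Then the minimax value of $\|\hat r-r\|_\infty/M$ is $\kappa_1\tau+o(\tau)$, and the minimax value of $\rho_\infty(\pi,\hat\pi)$ is $\kappa_2\tau+o(\tau)$.*

On $\mathcal R$, the mean and standard deviation of the scores are known up to $o(\tau M)$. An estimate of the direction of $r-\alpha\mathbf 1$, together with a guess of its sign, therefore gives an estimate of $r$. So the theorem also bounds the relative error used in [ZL23] from below, by $(\kappa_1-o(1))\tau M/\|r-\alpha\mathbf 1\|_\infty$.

In particular, the rate in [ZL23, Theorem 3.2] is optimal whenever $\eta<1/3$, logarithm included. For $\eta>1/3$ and $p=n^{-o(1)}$, it can be beaten by a diverging factor. Above $\eta^*$ the error disappears, although most comparisons may still be outliers.

**Theorem 3.3 (exact recovery).** *Fix $\eta>\eta^*$. There is a constant $C=C(\eta,f)$ such that, if $pn\ge C\log n$, a polynomial-time algorithm recovers $r$ up to a common shift with high probability, for all $r\in\mathcal R$ and all centered outlier laws. In particular, $\rho_\infty=0$ is attainable.*

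The last theorem includes bounded SNR, which is the regime that determines the sample complexity.

**Theorem 3.4 (sample complexity).** *Let $f$ be uniform on $[0,\beta]$. Suppose $\eta\to0$ and $\tau\to\tau_0\in[0,\infty)$. Then the minimax value of $\rho_\infty$ is*

$$\min\{1,\ \sqrt{v_0}\,\tau/\beta\}+o(\tau),\qquad v_0=1 .$$

*If each $\nu_{ij}$ must also lie within total variation distance $\sqrt\eta$ of the uniform law on $[-M,M]$, the same holds with $v_0=1/3$.*

Here $\tau/\beta=(1+o(1))/(\sqrt6\,\mathrm{SNR})$, so the answer depends only on the SNR of [ZL23]. The expected number of comparisons is $(1+o(1))n\log n/(\eta\tau)^2$. For $\beta=1$ and $v_0=1$, it follows that

$$(1+o(1))\,\frac{n\log n}{\eta^2\rho^2}$$

comparisons are necessary and sufficient for maximum displacement $\rho\in(0,1)$. When the limiting SNR is at most $1/\sqrt6$, every estimator can be forced to put some item at the wrong end of the ranking.

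We do not treat the boundary values $\eta=1/3$ and $\eta=\eta^*$. When $\theta=0$, we prove that the error is $o(\tau)$ without identifying its order.

### 3.2 Main technique: decoys and peeling

**Proof sketch for the lower bounds.** A clean comparison creates an atom of mass $\eta$ at $c=r_i-r_j$. To confuse $r_i$ with a nearby value, the outliers must create a second atom of mass $\eta$, a *decoy*, next to the first. Their remaining mass $1-2\eta$ has to restore mean zero, which requires $\eta|c|\le1-2\eta$. Imposing this for all $j$ gives $\mathcal A$ and $\eta^*$. Placing the remaining mass at $\pm1$ gives the largest possible variance, $V(c)$.

If two items can each be shifted upward, their mutual comparison has three possible clean values. Hiding all three requires $3\eta\le1$. Below $1/3$, almost $n$ items can be ambiguous at once. Above $1/3$, ambiguous items must rarely be compared with one another, which limits their number to about $1/p$. The largest error is governed by the logarithm of this number.

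**Proof sketch for the upper bounds.** Algorithm 1 gives each item either a negligible error or an error with variance about $1/(\eta^2pnI(r_i))$. For Algorithm 2, note that a comparison which overstates $i$ also understates $j$. On average over any set of items, at most a fraction $(1-\eta)/2$ of the votes are therefore too high. When $\eta>1/3$, this is less than the clean fraction, so a constant proportion of the intervals $J_i$ shrink in every round.

## 4 Numerics

We evaluate the constants for $\beta=1$ and $f=1$. Write $A_\eta=1-2\eta$, $B_\eta=\eta(2-\eta)$ and $a_\eta=\min\{1,(1-2\eta)/\eta\}$. The function $I$ is symmetric about $1/2$ and decreases away from it. Hence $\kappa_1=\kappa_2=\sqrt\theta\,K_\eta$, where

$$K_\eta^{-2}=\frac{\arctan\big(a_\eta\sqrt{B_\eta/A_\eta}\big)+\arctan\big((1-a_\eta)\sqrt{B_\eta/A_\eta}\big)}{\sqrt{A_\eta B_\eta}}.$$

| $\eta$ | $\to0$ | $0.1$ | $0.2$ | $0.3$ | $\to1/3$ | $\to2/5$ |
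|---|---|---|---|---|---|---|
| $K_\eta$ | $1$ | $0.927$ | $0.840$ | $0.731$ | $0.687$ | $0.495$ |

Both transitions are discontinuous when $0<\gamma<1$.

For nearly uniform outliers, Theorem 3.4 gives $\min\{1,1/(3\sqrt2\,\mathrm{SNR})\}$. At $\mathrm{SNR}=0.5,\ 0.8,\ 1.7$ this equals $0.47,\ 0.29,\ 0.14$. The displacements reported for spectral ranking in [ZL23, Section 4.1] are about $0.4,\ 0.3,\ 0.15$. This suggests that the spectral method is close to optimal even in its constant when $\eta$ is small, although we do not prove it.

## A Proof of Theorem 3.2: lower bound

### A.1 The decoy laws

Let $\lambda$ be uniform on $\{\pm1\}$ or on $[-1,1]$. Its variance $v_0$ is $1$ or $1/3$, respectively.

**Lemma A.1.** *Let $\mathcal U\subset[-1,1]$ consist of $\ell\le4$ points with average $c$ and diameter $d$. Fix $\varepsilon\in(0,1]$ and put $\eta'=(1+\varepsilon)\eta$. Suppose that $\eta d=o(1)$, that $1-\ell\eta'$ is bounded below by a positive constant, and that*

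$$(\ell\eta'-\eta)|c|\le v_0(1-\ell\eta'). \tag{A.1}$$

*Let $v=\eta'\sum_{u\in\mathcal U}u^2+(1-\ell\eta')v_0-\eta^2c^2$. For large $n$, there are centered laws $\nu_u$ on $[-1,1]$ such that the laws $Q_u=\eta\delta_u+(1-\eta)\nu_u$ have the following property. For all $u,u'\in\mathcal U$, the function $g=dQ_{u'}/dQ_u-1$ satisfies*

$$\|g\|_\infty=o(1),\qquad\int g^2\,dQ_u=(1+o(1))\frac{\eta^2(u-u')^2}{v}. \tag{A.2}$$

*If $\eta\to0$, each $\nu_u$ is within total variation distance $O(\eta)$ of $\lambda$.*

*Proof.* By (A.1),

$$Q(dh)=\eta'\sum_{u\in\mathcal U}\delta_u(dh)+\Big(1-\ell\eta'-\frac{(\ell\eta'-\eta)c}{v_0}\,h\Big)\lambda(dh)$$

is a probability measure. It has mean $\eta c$ and variance $v\ge(1-\ell\eta')v_0$. Define

$$Q_u(dh)=\Big(1+\frac{\eta(u-c)(h-\eta c)}{v}\Big)Q(dh).$$

The factor in parentheses is $1+O(\eta d)$. Thus $Q_u$ is a probability measure with mean $\eta u$, and $Q_u(\{u\})\ge(1-o(1))\eta'\ge\eta$. Consequently $\nu_u=(Q_u-\eta\delta_u)/(1-\eta)$ is a centered probability measure. Since $g=(1+O(\eta d))\,\eta(u'-u)(h-\eta c)/v$, we obtain (A.2). The total variation bound follows from the two displays. ∎

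### A.2 Two lemmas on likelihood ratios

**Lemma A.2.** *Let $g_j$ be independent centered variables, uniformly bounded by $o(1)$, with $\Sigma=\sum_j\mathbb Eg_j^2=O(\log n)$. Let $L=\sum_j\log(1+g_j)$. Then $\mathbb EL=-(\frac12+o(1))\Sigma$ and $\operatorname{Var}L=O(\Sigma)$. For every fixed $\zeta>0$ and large $n$,*

$$\mathbb P(L\ge-\zeta\log n)\ge n^{-\zeta}e^{-\Sigma/8}.$$

*Proof.* Taylor expansion gives the mean and variance, as well as $\mathbb Ee^{L/2}=e^{-(1+o(1))\Sigma/8}$. Let $\widetilde{\mathbb P}$ have density proportional to $e^{L/2}$. The $g_j$ remain independent under $\widetilde{\mathbb P}$. Since $\sqrt{1+g}\,\log(1+g)=g+O(|g|^3)$, the variable $L$ has mean $o(\Sigma)$ and variance $O(\Sigma)$ under $\widetilde{\mathbb P}$. By Chebyshev's inequality,

$$\mathbb P(|L|\le\zeta\log n)=\mathbb Ee^{L/2}\cdot\widetilde{\mathbb E}\big[e^{-L/2};\,|L|\le\zeta\log n\big]\ge(1-o(1))\,e^{-(1+o(1))\Sigma/8}n^{-\zeta/2}.\qquad∎$$

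**Lemma A.3.** *Let $\sigma\in\{0,1\}^{\mathcal M}$ and data $D$ have joint density $q$. Write $\sigma^k$ for $\sigma$ with coordinate $k$ flipped, and put $\Lambda_k=q(\sigma^k,D)/q(\sigma,D)$. If $U\subseteq\mathcal M$ and $\hat\sigma$ are functions of $D$, then for every $b>0$,*

$$\mathbb P\Big(\sigma_U=\hat\sigma_U,\ \sum_{k\in U}\Lambda_k\ge b\Big)\le\frac1b .$$

*Proof.* For fixed $D$, the map $(\sigma,k)\mapsto\sigma^k$ is injective on $\{\sigma:\sigma_U=\hat\sigma_U\}\times U$. Hence $\mathbb E\big[\mathbf 1\{\sigma_U=\hat\sigma_U\}\sum_{k\in U}\Lambda_k\big]\le1$. Apply Markov's inequality. ∎

For a randomized estimator, we include its random seed in $D$.

### A.3 Proof of the lower bound

We may assume $\theta>0$. Fix an interior point $a$ of $\mathcal A$, and constants $t>0$ and $\theta'$ with $t^2I(a)<\theta'<\theta$. If $\eta\to0$, read $I(a)$ as its limit $1$.

**The scores.** Let $s_k=F^{-1}(k/(n+1))$, and let $k_0$ be the first index with $s_{k_0}\ge a$. The set $\mathcal M$ of *mobile* items consists of $\lfloor n^{\theta'}\rfloor$ indices, starting at $k_0$ and spaced $\lceil\log n\rceil$ apart. All other items are *fixed*. Every mobile item has $s_k=a+o(1)$.

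Choose $T=(2+o(1))t\tau$ different from all the differences $s_k-s_l$. Draw $\sigma$ uniformly from $\{0,1\}^{\mathcal M}$. Give a mobile item the score $r_k=s_k+T\sigma_k$ and a fixed item the score $s_k$. The shifts change the empirical distribution function by $O(T/\log n+1/n)$, so $r\in\mathcal R$ for every $\sigma$.

**The outliers.** Let $\lambda$ be uniform on $\{\pm1\}$, and let $\varepsilon>0$ be small.

- A pair of fixed items has outlier law $\lambda$.
- For a mobile item $k$ and a fixed item $j$, apply Lemma A.1 to the two possible values of $r_k-r_j$, and use $\nu_u$ when the true value is $u$. Here $c=a-s_j+o(1)$. Since $a$ is interior to $\mathcal A$, condition (A.1) holds for small $\varepsilon$. Also, $v=V(a-s_j)+O(\varepsilon)+o(1)$.
- For two mobile items and $\eta<1/3$, apply Lemma A.1 to the three possible differences. This is allowed because $c=o(1)$ and $3\eta'<1$ for small $\varepsilon$. For $\eta>1/3$, use the outlier law $\lambda$.

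**The vector $\sigma$ cannot be recovered.** Condition on $\sigma$. Write $\log\Lambda_k=L_k^{\rm out}+L_k^{\rm in}$, where the two terms come from the comparisons of $k$ with fixed and mobile items, respectively.

If $\eta<1/3$, Lemma A.2 applies to $L_k^{\rm in}$ with $\Sigma=O(|\mathcal M|p\eta^2T^2)=o(1)$. If $\eta>1/3$, then $L_k^{\rm in}=0$ unless $k$ is compared with a mobile item, which has probability at most $|\mathcal M|p=o(1)$. In both cases $\mathbb P(L_k^{\rm in}<-1)=o(1)$. With high probability, at least half of the mobile items therefore have $L_k^{\rm in}\ge-1$.

By (A.2), Lemma A.2 applies to $L_k^{\rm out}$ with

$$\Sigma=(1+O(\varepsilon)+o(1))\,p\eta^2T^2\,nI(a)=(8+O(\varepsilon)+o(1))\,t^2I(a)\log n .$$

For small $\varepsilon$ and $\zeta$, it gives $\mathbb P(L_k^{\rm out}\ge-\zeta\log n)\ge n^{-\theta'+3\zeta}$. The variables $L_k^{\rm out}$ are independent of each other and of all comparisons within $\mathcal M$. So, with high probability, at least $n^{2\zeta}$ items satisfy $\Lambda_k\ge n^{-\zeta}/e$, and $\sum_k\Lambda_k\ge n^\zeta/e$. Lemma A.3 with $U=\mathcal M$ shows that every estimator recovers $\sigma$ with probability $o(1)$.

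**Conclusion.** An estimate with $\|\hat r-r\|_\infty<T/2$ determines $\sigma$. For ranks, let $N_k=(1+o(1))nf(a)T$ be the number of fixed scores in $(s_k,s_k+T)$. Then $\pi(k)\le k$ if $\sigma_k=0$, and $\pi(k)\ge k+N_k$ if $\sigma_k=1$. By (1.1), a ranking with $\rho_\infty\le(1-\varepsilon)f(a)t\tau$ also determines $\sigma$.

Each of these levels is therefore reached with probability $o(1)$ on average over $\sigma$, and hence for some $\sigma$. Let $t$ increase to $\sqrt{\theta/I(a)}$ and optimize over $a$, using the continuity of $f$ and $I$. ∎

## B Proof of Theorem 3.2: upper bound

### B.1 Analysis of Algorithm 1

Constants in $O(\delta)$ depend only on $f$ and the limit of $\eta$. Fix a group $G$. With high probability $|G^c|\ge(1-2\delta)n$, the empirical distribution of the scores in $G^c$ is within $o(1)$ of $F$, and their mean is $\mu+o(\tau)$. The last claim uses (2.1) and $n^{-1/2}=o(\tau)$.

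Before truncation, the estimate (2.2) then has bias $o(\tau)$ and variance $O(\tau^2/\log n)$. Bernstein's inequality gives $\mathbb P(|x_j-r_j|>C\tau)=O(n^{-2})$ for every $j\in[n]$. Together with Markov's inequality, this shows that with high probability

$$\max_{j\in G^c}|x_j-r_j|\le C\tau,\qquad\sum_{j\in G^c}|x_j-r_j|=o(\tau n). \tag{B.1}$$

Condition on the partition and on the comparisons within $G^c$, and assume these properties. Every bin has size $\Omega(\delta n)$. The variables $(y_i)_{i\in G}$ are now independent of each other and of the comparisons within $G$.

**Lemma B.1.** *The items of $G$ can be divided into two types, depending only on the conditioning and the model, so that the following holds uniformly for $t$ in compact subsets of $(0,\infty)$.*

1. *An item of type 1 has $\mathbb P(|y_i-r_i|>t\tau)=O(n^{-2})$.*
2. *An item of type 2 has $\operatorname{dist}(r_i,\mathcal A)=O(\delta)$ and*
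$$\mathbb P(|y_i-r_i|>t\tau)\le n^{-(1-O(\delta))t^2I(r_i)}+O(n^{-2}).$$

*Proof.* Outside an event of probability $O(n^{-2})$, the grid point $a$ satisfies $|a-r_i|\le\delta$. There are at most three such points. We analyze each as a deterministic value and take a union bound. Events of probability $e^{-\Omega(pn)}$ are absorbed into $O(n^{-2})$.

**The median.** By (B.1) and Bernstein's inequality, every bin $B$ supplies more than $(\eta-\delta)p|B|$ clean votes within $t\tau$ of $r_i$, except with probability $e^{-\Omega(pn)}$. These votes lie in $[a-2\delta,a+2\delta]$. If step 4 applies, they form a strict majority, and $|y_i-r_i|\le t\tau$.

Let $m_j=\mathbb P(|H_{ij}+x_j-a|\le2\delta\mid X_{ij}=1)$. If the average of $m_j$ over some bin is below $2\eta-3\delta$, step 4 applies except with probability $e^{-\Omega(pn)}$. Give $i$ type 1 if this happens for every admissible $a$, and type 2 otherwise. It remains to consider a value of $a$ for which

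$$\frac1{|B|}\sum_{j\in B}m_j\ge2\eta-3\delta\quad\text{for every bin }B. \tag{B.2}$$

**The location of $r_i$.** If $Z\in[-1,1]$ is centered, Markov's inequality for $1\pm Z$ gives

$$\mathbb P(|Z-c|\le d)\le\frac1{1+|c|-d}\qquad(0\le d<1). \tag{B.3}$$

Put $c_j=r_i-r_j$. The event defining $m_j$ implies $|H_{ij}-c_j|\le4\delta$, so $m_j\le\eta+(1-\eta)/(1+|c_j|-4\delta)$. Applying (B.2) to the first and last bins yields

$$\eta\max\{r_i,\beta-r_i\}\le1-2\eta+O(\delta).$$

This gives $\operatorname{dist}(r_i,\mathcal A)=O(\delta)$ for $\eta>1/3$. For $\eta<1/3$ the distance is zero.

**The weighted mean.** Given $X_{ij}=1$, the comparison $H_{ij}\in[-1,1]$ has mean $\eta c_j$ and variance

$$v_j\le m_jc_j^2+1-m_j-\eta^2c_j^2+O(\delta)=V(c_j)+(2\eta-m_j)(1-c_j^2)+O(\delta).$$

The weights are bounded above and below, and $\omega_j=1/V(c_j)+O(\delta)$. The nonnegative quantity $\omega_j^2(1-c_j^2)$ varies by $O(\delta)$ within each bin. With $W=\sum_{j\in G^c}\omega_j$, condition (B.2) therefore gives

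$$\sum_{j\in G^c}\omega_j^2v_j\le(1+O(\delta))W,\qquad W=(1+O(\delta))\,nI(r_i).$$

The estimate in step 5 satisfies

$$y_i-r_i=\frac{\eta^{-1}\sum_jX_{ij}\omega_j(H_{ij}-\eta c_j)+\sum_jX_{ij}\omega_j(x_j-r_j)}{\sum_jX_{ij}\omega_j}.$$

Except with probability $e^{-\Omega(pn)}$, the denominator is at least $(1-\delta)pW$. By (B.1), with the same exception, the second sum has absolute value at most $\delta t\tau pW$.

The first sum has bounded, independent, centered terms and variance at most $(1+O(\delta))pW$. Since $\eta\tau\to0$, Bernstein's inequality bounds the probability that its absolute value exceeds $(1-2\delta)\eta t\tau pW$ by

$$2\exp\Big(-(1-O(\delta))\frac{\eta^2t^2\tau^2pW}{2}\Big)\le n^{-(1-O(\delta))t^2I(r_i)}.\qquad∎$$

### B.2 Analysis of Algorithm 2

**Lemma B.2.** *Fix $\eta>1/3$ and let $1/n\le w=o(1)$. Suppose the $(y_i)_{i\in G}$ are independent of each other and of the comparisons within $G$, and that $\max_i\mathbb P(|y_i-r_i|>w)=o(1)$. Then:*

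1. *The expected number of anchors is $O(p^{-1}\log^5n)$.*
2. *The event that $i$ becomes an anchor is independent of $y_i$.*
3. *With high probability, every item that is not an anchor has $|\hat r_i-r_i|\le8w$.*

*Proof.* Each round creates at most $m$ anchors in expectation, which proves (1). The algorithm reads $y_i$ only after making $i$ an anchor, which proves (2).

For (3), condition on the history before a round with $|A|>m$, and suppose $r_i\in J_i$ for all $i\in A$. Here $A$ denotes the set at the start of the round. Neither the $y_i$ with $i\in A$ nor the comparisons within $A$ have been read.

Every count below is thus a sum of independent indicators. Since $pm\ge\log^2n$, Bernstein's inequality shows the following with probability $1-O(n^{-2})$: the sizes $|S^\pm|$ are within $o(m)$ of their means, and all the counts of comparisons are within $o(pm)$ of theirs. We work on this event.

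**The intervals remain valid.** Fix $i\in A$. Count the $j\in S^+$ that have a clean observed comparison with $i$ and satisfy $|y_j-r_j|\le w$. This count is at least $\eta p|S^+|-o(pm)$, which exceeds $(\eta-\xi)p|S^+|$ when $|S^+|\ge m/3$. Each such $j$ has $H_{ij}+y_j\ge r_i-w$. Hence $U_i+w\ge r_i$. In the same way, $L_i-w\le r_i$.

**Many intervals shrink.** Let $z_j$ be the midpoint of $J_j$, and put $b_j=\mathbb P(y_j\le z_j)$ and $b=\sum_{j\in A}b_j$. Assume $b\ge|A|/2$. The other case is symmetric, with $S^-$ and the weights $1-b_j$. Then $|S^+|=mb/|A|+o(m)\ge m/3$.

Let $q_{ij}=\mathbb P(H_{ij}>r_i-r_j\mid X_{ij}=1)$, with $q_{ii}=0$, and let $\bar q_i=b^{-1}\sum_{j\in A}b_jq_{ij}$. Antisymmetry gives $q_{ij}+q_{ji}\le1-\eta$, so

$$\frac1b\sum_{i\in A}b_i\bar q_i\le\frac{1-\eta}2=\eta-4\xi .$$

By Markov's inequality, the items with $\bar q_i\le\eta-3\xi$ have total weight at least $\xi b$. An item with $r_i>z_i+w$ has weight $b_i=o(1)$. Since every weight is at most $1$, at least $\xi|A|/3$ items satisfy both $\bar q_i\le\eta-3\xi$ and $r_i\le z_i+w$.

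Consider such an item $i$ that does not become an anchor. If $H_{ij}+y_j>r_i+w$, then $H_{ij}>r_i-r_j$ or $y_j>r_j+w$. The number of observed $j\in S^+$ for which this occurs is at most

$$(\eta-3\xi)p|S^+|+o(pm)<(\eta-\xi)p|S^+| .$$

Thus $U_i\le r_i+w$, and the new upper endpoint of $J_i$ is at most $z_i+3w$. Because $|J_i|>8w$, its length is multiplied by at most $7/8$.

**Termination.** Let $\Phi=\sum_{i\in A}\log(|J_i|/w)$. Each term lies between $\log8$ and $\log n$. Each of the $\xi|A|/3$ items above lowers $\Phi$ by at least $\log(8/7)$, whether its interval shrinks or it leaves $A$. So each round multiplies $\Phi$ by at most $1-\Omega(1/\log n)$. After $O(\log^2n)$ rounds we have $|A|\le m$, and the next round makes all remaining items anchors. A union bound over the rounds proves (3). ∎

### B.3 Proof of the upper bound

Fix $\varepsilon>0$, and take $\delta$ small in terms of $\varepsilon$. Put $t_i=\varepsilon$ for items of type 1 and $t_i=\sqrt{\theta/I(r_i)}+\varepsilon$ for items of type 2. By Lemma B.1, there is $\zeta>0$ such that

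$$\mathbb P(|y_i-r_i|>t_i\tau)\le n^{-\theta-\zeta},\qquad\mathbb P(|y_i-r_i|>\varepsilon\tau/8)\le n^{-\zeta}. \tag{B.4}$$

**Estimation of $\|\hat r-r\|_\infty$.** We claim that with high probability

$$|\hat r_i-r_i|\le t_i\tau\quad\text{for all }i. \tag{B.5}$$

The number of groups is constant, so it suffices to treat one group. For $\eta<1/3$, the claim is a union bound. For $\eta>1/3$, run Algorithm 2 with $w=\varepsilon\tau/8$. By Lemma B.2, the items that are not anchors satisfy (B.5) with high probability. The expected number of anchors that violate it is

$$O(p^{-1}\log^5n)\cdot n^{-\gamma-\zeta}=o(1).$$

This proves the claim. Items of type 2 lie within $O(\delta)$ of $\mathcal A$, so continuity gives $t_i\le\kappa_1+O(\varepsilon)$ and $f(r_i)t_i\le\kappa_2+O(\varepsilon)$ for all $i$. The first inequality is the required bound on $\|\hat r-r\|_\infty$.

**Estimation of $\rho_\infty$.** Call $j$ *bad* if $|y_j-r_j|>\varepsilon\tau$. With high probability, every other item has $|\hat r_j-r_j|\le\varepsilon\tau$.

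By (B.5), an item ordered incorrectly relative to $i$ has score within $O(\tau)$ of $r_i$. There are $O(\tau n)$ items in that range. Apply Bernstein's inequality in each group, using (B.4) and $\tau n\ge\sqrt n$. With high probability, for every $i$, at most $\varepsilon\tau n$ of these items are bad.

If $j$ is not bad and is ordered incorrectly relative to $i$, then

$$r_i<r_j\le\hat r_i+\varepsilon\tau\qquad\text{or}\qquad\hat r_i-\varepsilon\tau\le r_j<r_i .$$

By (2.1), at most $n\tau\big(f(r_i)(t_i+2\varepsilon)+o(1)\big)$ scores lie in these intervals. Hence $\rho_\infty\le(\kappa_2+O(\varepsilon))\tau$. ∎

## C Proof of Theorem 3.3: exact recovery

Since $\eta>\eta^*$, there is $c_0\in(0,\beta/2)$ with $\eta>(1-\eta)/(1+c_0)$. Let $\delta>0$ be small, and compute (2.2) with $N=[n]$. If $pn\ge C\log n$ for large $C$, then $\|x-r\|_\infty\le\delta$ with high probability.

Keep an observed pair if

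$$|x_i-x_j|\ge c_0\qquad\text{and}\qquad|H_{ij}-(x_i-x_j)|\le2\delta .$$

Output a minimizer of $\Psi(s)=\sum_{\text{kept}}|H_{ij}-(s_i-s_j)|$, which is found by linear programming. We show that every cut contains more kept clean pairs than kept outliers.

Call a pair *far* if $|r_i-r_j|\ge c_0+2\delta$, and *borderline* if $c_0-2\delta\le|r_i-r_j|<c_0+2\delta$. Define $W_{ij}$ as follows.

- It is $1$ if the pair is far, observed and clean. Every such pair is kept.
- It is $-1$ if the pair is far or borderline, and is an observed outlier with $|H_{ij}-(r_i-r_j)|\le4\delta$. Every kept outlier is of this form.
- It is $0$ otherwise.

These variables are independent across pairs, and it suffices to show that their sum over every cut is positive. By (B.3), a far pair has

$$\mathbb EW_{ij}\ge p\Big(\eta-\frac{1-\eta}{1+c_0-2\delta}\Big)\ge\zeta p,$$

where $\zeta>0$ does not depend on the small $\delta$. A borderline pair has $\mathbb EW_{ij}\ge-p$, and each item belongs to $O(\delta n)$ borderline pairs.

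**Far pairs across a cut.** Put $d=(\beta/2-c_0)/2$ and assume $2\delta\le d$. The sets $P=\{i:r_i\le d\}$ and $P'=\{i:r_i\ge\beta-d\}$ each have at least $hn$ items, for a constant $h>0$ independent of $\delta$. All pairs between $P$ and $P'$ are far. Moreover, every item is far from all of $P$ or from all of $P'$.

Consider a cut whose smaller side has $k$ items, and let $S$ be a side containing at most half of $P$. If $S$ contains more than half of $P'$, the cut has at least $h^2n^2/4$ far pairs. Otherwise each item of $S$ is far from at least $hn/2$ items outside $S$. In both cases, the cut has at least $h^2nk/4$ far pairs.

For small $\delta$, the sum of $W_{ij}$ over the cut therefore has mean $\Omega(pnk)$ and variance at most $pnk$. It is positive except with probability $e^{-\Omega(pnk)}$. There are at most $n^k$ such cuts, so for large $C$ all cut sums are positive with high probability.

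**The minimizer.** For any vector $e$, the triangle inequality gives

$$\Psi(r+e)-\Psi(r)\ \ge\ \sum_{i<j}W_{ij}|e_i-e_j|=\int_{\mathbb R}\ \sum_{i:\,e_i>t}\ \sum_{j:\,e_j\le t}W_{ij}\,dt .$$

The right side is positive unless $e$ is constant. Every minimizer is thus a shift of $r$. ∎

## D Proof of Theorem 3.4: sample complexity

**The case $\tau_0=0$.** For $v_0=1$ this is Theorem 3.2, because $I\to1$ and $f=1/\beta$.

For $v_0=1/3$, repeat Section A.3 with $\lambda$ uniform on $[-1,1]$. Condition (A.1) holds because $\eta\to0$. The outlier laws are within $O(\eta)\le\sqrt\eta$ of $\lambda$, and $v=1/3+o(1)$. In Lemma B.1 we now have $v_j\le1/3+o(1)$ and $\omega_j=1+o(1)$. Both proofs then go through with $I$ replaced by $3$.

**Upper bound for $\tau_0>0$.** Sort the estimates (2.2) with $N=[n]$. We have $\mathbb EH_{ij}^2\le p(v_0+o(1))$ and $\eta\tau\to0$. For fixed $t>0$, Bernstein's inequality gives

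$$\mathbb P(|x_i-r_i|>t\tau)\le n^{-(1-o(1))t^2/v_0}.$$

With high probability, all errors are at most $(\sqrt{v_0}+\varepsilon)\tau$, and only $o(n)$ of them exceed $\varepsilon\tau$. Counting incorrectly ordered pairs as in Section B.3 gives $\rho_\infty\le(\sqrt{v_0}+3\varepsilon)\tau/\beta+o(1)$. Also, $\rho_\infty\le1$ always.

**Lower bound for $\tau_0>0$.** Fix $0<T<\min\{\beta,\sqrt{v_0}\,\tau_0\}$. Let $s_k=\beta k/(n+1)$ and $\mathcal M=\{k:s_k>\beta-T\}$. Give each $k\in\mathcal M$ an alternative score $s_k'\in(\beta-T-1/n,\beta-T)$, with all the numbers $s_k,s'_k$ distinct.

Draw $\sigma_k\sim\mathrm{Ber}(1/\log n)$ independently for $k\in\mathcal M$. Item $k$ has score $s_k'$ if $\sigma_k=1$, and all other items keep the scores $s_k$. With high probability at most $2n/\log n$ items move, and then $r\in\mathcal R$.

Each pair has at most four possible score differences. Choose its outlier law by Lemma A.1, with $\eta'=2\eta$ and the law $\lambda$ of variance $v_0$. The hypotheses hold because $\eta\to0$, and $v=v_0+o(1)$.

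Let $L_k$ be the log-likelihood ratio for flipping $\sigma_k$. By Lemma A.2, conditionally on $\sigma$,

$$\mathbb EL_k\ge-(1+o(1))\frac{T^2}{v_0\tau^2}\log n,\qquad\operatorname{Var}L_k=O(\log n).$$

Hence there is $\zeta>0$ such that, with high probability, all but $o(n)$ items of $\mathcal M$ satisfy $\Lambda_k\ge e^{L_k}/\log n\ge n^{-1+\zeta}$.

Let $U$ be the set of the $\lceil\varepsilon n\rceil$ items ranked highest by $\hat\pi$, and suppose $\rho_\infty\le T/\beta-3\varepsilon$. By (1.1), each $k\in U$ has true rank at least $n(1-T/\beta+2\varepsilon)-1$. Only $n(1-T/\beta)+o(n)$ scores are at most $\beta-T$. Therefore $U\subseteq\mathcal M$ and $\sigma_U=0$, while

$$\sum_{k\in U}\Lambda_k\ge(\varepsilon-o(1))\,n^\zeta .$$

By Lemma A.3, applied to $U\cap\mathcal M$ and $\hat\sigma=0$, this has probability $o(1)$. Letting $\varepsilon\downarrow0$ and $T\uparrow\min\{\beta,\sqrt{v_0}\,\tau_0\}$ completes the proof. ∎

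## E Concentration inequality

**Theorem E.1 (Bernstein; see [BLM13]).** *Let $\xi_1,\dots,\xi_N$ be independent centered random variables with $|\xi_j|\le b$ and $\sum_j\mathbb E\xi_j^2\le v$. Then, for every $t>0$,*

$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
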